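\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title[Verifying the control variable]{Verifying the Control Variable in Censored
Triangular Models with Concave or Random Coefficient First Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control variable estimators, such as the censored quantile instrumental variable
(CQIV) estimator of Chernozhukov, Fern\'andez-Val and Kowalski, owe their causal
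meaning to rank invariance in the first stage, a condition usually regarded as
unverifiable. We show that the data can verify it when each unit's response to a
continuous instrument is concave. This class contains the linear first stage with
unrestricted random coefficients, where a control variable generically fails to
exist. Within it, linear first stage quantiles imply rank invariance. Our other
results concern a scalar instrument, increasing first stage responses, and known
bounds on levels and slopes. We bound the bias of the control variable formula by an
observable curvature. If outcome responses are convex and both stages have regular
linear quantile specifications, the marginal causal effect of almost every uncensored
unit is identified. We construct confidence statements that hold in finite samples
whether or not ranks are invariant. When the specifications hold up to an error
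$\epsilon$, their size is of order $(\epsilon+n^{-1/2})^{1/2}$ for the average
structural function at a point of common support. Under convexity, it is of order
$(\epsilon+n^{-1/2})^{1/4}$ for the trimmed root mean square error of the individual
effects. Both orders are minimax optimal. Under correct specification they equal
$n^{-1/4}$ and $n^{-1/8}$.
\end{abstract}

\maketitle

\section{Introduction}

Economic outcomes are often censored, and their determinants are often chosen by the
agents under study. Chernozhukov, Fern\'andez-Val and Kowalski (2015), henceforth CFK,
handle both features with two quantile regressions. The first regresses the endogenous
variable $D$ on an instrument $Z$ and gives each unit its conditional rank $V$. The
second is a censored quantile regression of the outcome on $D$ and $V$. The causal
reading of the result rests on a condition about counterfactuals: each unit would have
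had the same rank at any other value of the instrument. In their Engel curve
application, a household that spends more than another at one level of earnings must
spend more at every level. Households that differ both in baseline spending and in
propensity to spend will generally violate this condition. To read the second stage
slopes as effects for individual households, one needs rank invariance a second time.

This paper shows that both conditions can be deduced from the data under shape
restrictions that leave the dimension of heterogeneity free. The reason is simple.
Suppose that a unit's response to the instrument is concave, and draw any straight
line. The amount by which the response falls short of the line is a convex function of
the instrument, and it has a kink wherever the response crosses the line. All these
kinks have the same sign, so they cannot cancel when we average over units. The average
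shortfall is observable. Its curvature therefore bounds the amount of crossing, even
though no unit is seen twice.

We draw three conclusions. First, if first stage responses are concave and the
conditional quantiles of $D$ are linear in $Z$, then ranks are invariant and $V$ is a
valid control variable. The outcome equation is unrestricted. The same holds for random
coefficients on a general basis that satisfies a design condition. For a scalar
continuous instrument and smooth but nonlinear quantiles, we give an explicit bound on
the bias of the control variable formula. It involves no sensitivity parameter.

Second, the argument extends to the censored second stage when outcome responses are
convex, as they are with linear random coefficients. If both quantile specifications
are linear and satisfy a Lipschitz condition, the quantile slope evaluated at an
uncensored unit's own data equals that unit's causal effect.

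Third, we find the statistical cost of verifying rank invariance. With a scalar
continuous instrument and known bounds on the responses, we build confidence statements
whose finite sample validity requires neither rank invariance nor correct
specification. Under correct specification they shrink at rate $n^{-1/4}$ for the
average structural function at a point of common support. For individual effects,
measured in trimmed mean square, they shrink at rate $n^{-1/8}$. No valid procedure
improves on these rates in the worst case. Each stage takes a square root of the
uncertainty that it inherits.

\subsection{Literature review.} Imbens and Newey (2009) developed the control variable
approach for nonseparable models with a scalar monotone first stage disturbance.
Chesher (2003), Florens, Heckman, Meghir and Vytlacil (2008), and Masten and Torgovitsky
(2016) use related restrictions. With richer first stage heterogeneity the main results
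are negative. Kasy (2011) showed that a generic random coefficient first stage admits no
control function. Hoderlein, Holzmann and Meister (2017) showed that, even with two
linear equations, the joint law of the coefficients and the counterfactual outcomes are
in general not identified. The marginal law of the outcome slope is an exception in the
uncensored model; see also Masten (2018). Hoderlein, Holzmann, Kasy and Meister (2017)
showed that monotonicity in the instrument does not rescue the approach.

Recent work responds with bounds (Gunsilius, 2020; Han and Kaido, 2026), with
restrictions on dependence (Chernozhukov, Fern\'andez-Val, Han and W\"uthrich, 2024), or
with estimands that are valid under either of two unverifiable conditions (Dong and Lee,
2024). Our results are consistent with the negative ones. They show that the data
distributions modeled by CFK, with linear specifications, are ones at which the failure
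of identification disappears, and they measure how fast it returns nearby.

Several ingredients are known. Koenker (2005) explains that a linear quantile model can
be written with comonotone random coefficients. Theorem \ref{t:rank} is a converse. For
continuous regressors and moment determinate coefficients, this converse also follows
from uniqueness results for random coefficient regression (Beran and Millar, 1994). Our
proof uses only second moments, in the spirit of Hildreth and Houck (1968). The link
between comonotonicity and additivity of stop-loss transforms is classical (Dhaene,
Denuit, Goovaerts, Kaas and Vyncke, 2002). Hoderlein and Mammen (2007) showed that a
quantile derivative is a conditional mean of individual derivatives. Theorem
\ref{t:bias} bounds the matching conditional variance, and combines this bound with the
usual change of variables along a monotone path. The rate $n^{-1/4}$ is familiar from
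neglected heterogeneity and mixtures (Chesher, 1984; Chen, 1995) and from honest
confidence sets (Li, 1989). Iterated square roots appear in the error bounds of Sturm
(2000). Our least favorable design uses an observational equivalence of the kind found
by Hoderlein, Holzmann and Meister (2017). To our knowledge, the bias bound, the
stability inequalities for the censored triangular system, and the optimal inference
rates are new.

\subsection{Plan of the paper.} Section \ref{s:id} gives the model and the
identification results. Section \ref{s:inf} describes the inference algorithm and its
guarantees. Section \ref{s:lower} presents a design that shows the rates to be optimal,
and Section \ref{s:conc} concludes. All proofs are in the appendix.

\section{Identification of the Control Variable and of Causal Effects}\label{s:id}

\subsection{The Model}

We observe $(Y,D,Z)$ generated by
\begin{equation}\label{e:model}
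Y=\max(Y^*,0),\qquad Y^*=G(D),\qquad D=H(Z),\qquad (G,H)\text{ independent of }Z.
\end{equation}
Here $G$ and $H$ are jointly measurable random functions, and a constant censoring
point has been normalized to zero. The pair $(G,H)$ is a unit's \emph{type}, and the law
of $(G,H,Z)$ is a \emph{structure}. The leading example has affine $G$ and $H$, with an
arbitrary joint law for the four coefficients. We omit covariates, on which all
population statements can be conditioned.

The objects of interest are the average structural function
$\mu(d)=\E\max\{G(d),0\}$ and the individual marginal effect $\dot G(D)$. Dots denote
right derivatives. Let $V=F_D(D\mid Z)$. We say that \emph{ranks are invariant} if $V$
is almost surely equal to a function of $H$ alone. We do not assume this.

\subsection{Linear Quantiles Imply Rank Invariance}

\begin{assumption}[First stage]\label{a:design}
The law of $D$ given $Z$ is continuous a.s., and one of the following holds.

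(a) $H(z)=r(z)'\Pi$ with $\E\|\Pi\|^2<\infty$. With $\widetilde R$ an independent copy
of $R=r(Z)$, the only symmetric matrix $A$ such that $R'AR=0$ and
$R'A\widetilde R\geq0$ a.s.\ is $A=0$.

(b) $Z$ takes values in an open convex set and has a positive density there. On this
set $H$ is concave and $\E H(z)^2<\infty$. In this case we put $r(z)=(1,z')'$ and
$R=r(Z)$.
\end{assumption}

The condition on $R$ in (a) holds if the products $R_jR_k$, $j\leq k$, are linearly
independent. Examples are $(1,Z)$ when $Z$ takes at least three values, and
$(1,Z,\log Z)$ when $Z>0$ has a density. It also holds for $(1,Z_1,Z_2,Z_1Z_2)$ when $Z$
has a positive density on an open set. There $R'AR=0$ forces $R'A\widetilde R$ to be a
multiple of $(Z_1-\widetilde Z_1)(Z_2-\widetilde Z_2)$, which takes both signs.

\begin{theorem}[Validity of the control variable]\label{t:rank}
Suppose that Assumption \ref{a:design} holds and that, almost surely,
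\begin{equation}\label{e:qr}
Q_D(v\mid Z)=R'\pi(v)\quad\text{for all }v\in(0,1).
\end{equation}
Then $H=r(\cdot)'\pi(V)$ a.s., ranks are invariant, and $G$ is independent of $(D,Z)$
given $V$. Conversely, under Assumption \ref{a:design}(a), rank invariance implies
\eqref{e:qr}.
\end{theorem}

Condition \eqref{e:qr} is the first stage specification in Assumption 9 of CFK, imposed
here at all quantile indexes. It concerns observables only. When it holds,
$Q_Y(u\mid D=d,V)$ is the conditional quantile of the potential outcome
$\max\{G(d),0\}$ given $V$.

\begin{remark}[Role of Assumption \ref{a:design}]
Let $\zeta_1,\zeta_2$ be independent standard normal variables. The first stage
$H(z)=z+\zeta_1\cos z+\zeta_2\sin z$ has quantiles $z+\Phi^{-1}(v)$, but its ranks vary
with $z$. So concavity cannot simply be dropped from (b). The first stage
$H(z)=z+(1-z^2)\zeta_1+2z\zeta_2$ has quantiles $z+(1+z^2)\Phi^{-1}(v)$, but $H(0)$ and
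$H(1)$ are independent. So the theorem fails for the basis $(1,Z,Z^2)$, which (a)
excludes.
\end{remark}

\subsection{Regularity Conditions}

From now on $Z$ is scalar. Fix $K\geq2$ and a trimming constant
$\tau\in(0,1/(2K^2)]$.

\begin{assumption}[Bounded responses]\label{a:model}
(a) $Z$ takes values in $[-1,1]$ and has a density of at least $1/K$ there.
(b) $H$ is concave on $[-1,1]$, $|H(0)|\leq K$, and the slopes of its chords lie in
$[1/K,K]$. (c) $G$ is $K$-Lipschitz on $\mathbb R$ and $|G(0)|\leq K$.
\end{assumption}

Concavity means diminishing returns to the instrument. It is a substantive assumption,
and it depends on the units in which $D$ and $Z$ are measured. Carroll and Kimball
(1996) give conditions under which consumption is concave in resources. A convex first
stage is covered by changing the signs of $D$ and $Z$.

The next condition is used only for $\mu(d)$. It is the common support condition of
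Imbens and Newey (2009) with a margin, and it restricts only the law of $(D,Z)$.

\begin{assumption}[Common support at $d$]\label{a:support}
$H(-1)\leq d-1/K$ and $H(1)\geq d+1/K$ a.s.
\end{assumption}

The last condition is used only for individual effects.

\begin{assumption}[Convex outcome]\label{a:convex}
$G$ is convex a.s.
\end{assumption}

\subsection{Bias of the Control Variable Formula}

The control variable formula for $\mu(d)$ is $\int_0^1\E[Y\mid D=d,V=v]\,dv$. After the
substitution $v=F_D(d\mid z)$ it reads
\[
\mu_{cv}(d)=-\int_{-1}^1\E[Y\mid D=d,Z=z]\,\partial_zF_D(d\mid z)\,dz .
\]
Its bias is controlled by the Hessian of the observable function
$L(d,z)=\E[(d-D)_+\mid Z=z]=\E(d-H(z))_+$.

\begin{theorem}[Observable bias bound]\label{t:bias}
Suppose that Assumption \ref{a:model} holds and that $L$ is twice continuously
differentiable on $\mathbb R\times(-1,1)$. Then, for almost every $(d,z)$,
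\begin{equation}\label{e:var}
f_D(d\mid z)^2\,\Var[\dot H(Z)\mid D=d,Z=z]\leq\det\nabla^2L(d,z),
\end{equation}
with equality if $H$ is affine a.s. For almost every $d$ that satisfies Assumption
\ref{a:support},
\begin{equation}\label{e:bias}
|\mu(d)-\mu_{cv}(d)|\leq\int_{-1}^1
\big\{\Var[Y\mid D=d,Z=z]\,\det\nabla^2L(d,z)\big\}^{1/2}dz .
\end{equation}
There are structures for which the two sides of \eqref{e:bias} are equal and positive.
\end{theorem}

\subsection{Main Stability Results}

Second derivatives are hard to estimate, and they need not exist. We now replace them by
two bounded moments, one for each stage.

\subsubsection{Working models} Let $\A$ be the set of $(1-1/K)$-Lipschitz functions
$a:\mathbb R\to[1/K,K]$. Let $\B$ be the set of functions
$b:\mathbb R^2\to[-K^2,K^2]$ that are $K$-Lipschitz in the first argument and
$(1-1/K)$-Lipschitz in the second. A pair $(a,b)$ defines candidate quantile lines for
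$D$ and $Y^*$:
\[
p_s(z)=s+a(s)z,\qquad q_{s,t}(z)=t+b(s,t)z .
\]
For $|z|\leq1$, the maps $s\mapsto p_s(z)$ and $t\mapsto q_{s,t}(z)$ are increasing, with
chord slopes in $[1/K,2]$. Let $s_a(d,z)$ solve $p_s(z)=d$, and let $t_b(s,y,z)$ solve
$q_{s,t}(z)=y$.

Let $\M$ be the set of laws of vectors $(Y^\circ,D^\circ,Z)$ of the form
\begin{equation}\label{e:M}
D^\circ=p_S(Z),\qquad Y^\circ=\max\{q_{S,T}(Z),0\},
\end{equation}
where $(a,b)\in\A\times\B$ and $(S,T)\in[-K,K]^2$ is independent of $Z$. Membership in
$\M$ is a property of the observed distribution. When $(S,T)$ is continuously
distributed, \eqref{e:M} gives the CQIV specification
\begin{equation}\label{e:cqiv}
Q_D(v\mid Z)=\pi_0(v)+\pi_1(v)Z,\qquad
Q_Y(u\mid D,V)=\max\{\beta_0(u,V)+\beta_1(u,V)D,\,0\}.
\end{equation}
Here $\pi_0=s$, $\pi_1=a(s)$, $\beta_1=b(s,t)/a(s)$ and $\beta_0=t-\beta_1s$, evaluated at
$s=Q_S(v)$ and $t=Q_T(u\mid S=s)$. Conversely, a law that obeys \eqref{e:cqiv} belongs to
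$\M$ if its coefficients can be written in this way. This asks that the quantile lines be
bounded, vary in a Lipschitz manner with the control variable, and not come close to
crossing. We call such specifications \emph{regular}. The dependence on $V$ is otherwise
nonparametric.

We measure misspecification by
\[
\epsilon_1=\inf\E|D-D^\circ|,\qquad \epsilon_2=\inf\E\big[|D-D^\circ|+|Y-Y^\circ|\big].
\]
The infima run over all couplings of the data with a vector $(Y^\circ,D^\circ,Z)$ that has
the same $Z$ and a law in $\M$. Thus $\epsilon_1\leq\epsilon_2$, and $\epsilon_1$ is the
$L^1$ error of the best regular linear approximation to $Q_D$.

A working model imputes to a unit the first stage slope $a(s_a(D,Z))$ and the causal effect
\[
\beta_{a,b}(Y,D,Z)=\frac{b(s,t_b(s,Y,Z))}{a(s)}\bigg|_{s=s_a(D,Z)} .
\]
We assess these imputations by
\begin{align*}
\R_1(a)^2&=\E m_a^2,\qquad\text{where}\quad
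m_a=\sup_{|z|\leq1-\tau}\big|\dot H(z)-a(s_a(H(z),z))\big|,\\
\R_2(\beta)^2&=\E\big[\{\dot G(D)-\beta(Y,D,Z)\}^2\,1(|Z|\leq1-2\tau,\ Y\geq\tau)\big].
\end{align*}
Both errors involve counterfactuals. In particular, $m_a=0$ means that the unit stays on
one working line as the instrument ranges over $|z|\leq1-\tau$.

\subsubsection{Crossing indexes} Take three independent observations $(Y_j,D_j,Z_j)$,
labeled so that $Z_1<Z_2<Z_3$. Let
\[
(w_1,w_2,w_3)=(Z_3-Z_2,\ Z_1-Z_3,\ Z_2-Z_1),\qquad \chi=1(|Z_1|,|Z_3|\leq1-\tau).
\]
These weights form a second difference. Let $t_*(s)$ be the smallest $t$ for which the
line $q_{s,t}$ is nonnegative at both $Z_1$ and $Z_3$. It plays the part of the selector of
quantile-uncensored observations in CFK. Put
\[
\Psi_1(d,z)=\int_{-\infty}^{3K}(p_s(z)-d)_+\,ds,\qquad
\Psi_2(s,y,z)=\int_{t_*(s)}^\infty(y-q_{s,t}(z))_+\,dt,
\]
and define the \emph{crossing indexes}
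\begin{equation}\label{e:kappa}
\kappa_1(a)=\E\sum_{j=1}^3w_j\Psi_1(D_j,Z_j),\qquad
\kappa_2(a,b)=\E\,\chi\sum_{j=1}^3w_j\Psi_2\big(s_a(D_j,Z_j),Y_j,Z_j\big).
\end{equation}
Both are means of known bounded functions of the data.

\begin{theorem}[Stability]\label{t:stab}
Suppose that Assumption \ref{a:model} holds. There is a constant $C$, depending only on
$(K,\tau)$, such that the following hold for all $(a,b)\in\A\times\B$.
\begin{itemize}
\item[(a)] $\R_1(a)^2\leq C\kappa_1(a)$.
\item[(b)] Under Assumption \ref{a:convex},
$\R_2(\beta_{a,b})^2\leq C\{\kappa_2(a,b)_++\kappa_1(a)^{1/2}\}$.
\item[(c)] If $(Y^\circ,D^\circ,Z)$ is coupled with the data and has a law of the form
\eqref{e:M} with this $(a,b)$, then $\kappa_1(a)\leq C\,\E|D-D^\circ|$ and
$|\kappa_2(a,b)|\leq C\,\E[|D-D^\circ|+|Y-Y^\circ|]$.
\end{itemize}
\end{theorem}

Parts (a) and (b) do not require the working model to be correct. The square root in (b)
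appears because the second stage compares units with the same imputed control variable.
Errors in that variable affect $\kappa_2$ at first order, while they affect $\kappa_1$
only at second order.

\begin{corollary}[Individual effects]\label{c:ind}
Suppose that Assumptions \ref{a:model} and \ref{a:convex} hold, and that the observed law
has the form \eqref{e:M} for some $(a,b)\in\A\times\B$. Then
$\dot G(D)=\beta_{a,b}(Y,D,Z)$ almost surely on $\{Y>0\}$.
\end{corollary}

In the notation of \eqref{e:cqiv}, the corollary says that $\dot G(D)=\beta_1(U,V)$, where
$U$ is the unit's second stage rank. If $G$ is affine, one observation of an uncensored
unit then determines its entire response function.

\section{Inference}\label{s:inf}

\subsection{Algorithm}

We have an i.i.d.\ sample of size $n\geq6$ and a level $\alpha\in(0,1/2)$. The constant
$C_0$ below depends only on $(K,\tau,\alpha)$. The density of $Z$ need not be known or
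smooth.

\begin{algorithm}\label{alg}
1) Group the first $3\lfloor n/6\rfloor$ observations into disjoint triples. Let
$\widehat\kappa_1$ and $\widehat\kappa_2$ be the averages over these triples of the
variables in \eqref{e:kappa}.

2) Choose $\widehat a\in\A$ to minimize $\widehat\kappa_1$, and then $\widehat b\in\B$ to
minimize $\widehat\kappa_2(\widehat a,\cdot)$, each to within $n^{-1/2}$. Put
$\widehat\beta=\beta_{\widehat a,\widehat b}$.

3) Let $i$ range over the remaining observations. Let $\ell_i$ be the length of the set of
points in $[-1,1]$ whose nearest instrument value among them is $Z_i$. With
$h=n^{-1/4}/(2K)$, put
\[
\widehat\mu(d)=\frac1{2h}\sum_i\ell_i\,Y_i\,\widehat a\big(s_{\widehat a}(D_i,Z_i)\big)\,
1(|D_i-d|\leq h).
\]

4) With $\widehat\rho=\{\widehat\kappa_1(\widehat a)_++n^{-1/2}\}^{1/2}$, report the radii
\[
\widehat r_1=C_0\widehat\rho,\qquad
\widehat r_2=C_0\{\widehat\kappa_2(\widehat a,\widehat b)_++\widehat\rho\}^{1/2}.
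\]
\end{algorithm}

\subsection{Main Inference Results}

\begin{theorem}[Finite sample inference]\label{t:inf}
There are constants $C_0$ and $C$, depending only on $(K,\tau,\alpha)$, such that the
following hold for every $n\geq6$, every $d$, and every structure that satisfies
Assumption \ref{a:model}.

(a) With probability at least $1-\alpha$,
\begin{align*}
\R_1(\widehat a)&\leq\widehat r_1,\\
|\widehat\mu(d)-\mu(d)|&\leq\widehat r_1\quad\text{if Assumption \ref{a:support} holds at }d,\\
\R_2(\widehat\beta)&\leq\widehat r_2\quad\text{if Assumption \ref{a:convex} holds}.
\end{align*}

(b) $\E\widehat r_1\leq C(\epsilon_1+n^{-1/2})^{1/2}$ and
$\E\widehat r_2\leq C(\epsilon_2+n^{-1/2})^{1/4}$.
\end{theorem}

The algorithm does not use $\epsilon_1$ or $\epsilon_2$. The interval for $\mu(d)$ needs
no second stage specification, so it allows nonlinear Engel curves such as those estimated
by CFK. The radius for individual effects is guaranteed to shrink only for second stages
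that are close to linear in $D$.

\begin{remark}[Intervals for individuals]
Suppose that $\R_2(\widehat\beta)\leq\widehat r_2$, and let $\gamma>0$. By Markov's
inequality, at most a fraction $\gamma$ of the population is untrimmed and has an effect
outside $\widehat\beta(Y,D,Z)\pm\widehat r_2/\sqrt\gamma$.
\end{remark}

\begin{remark}[Step 2]
The proof of part (a) applies to any $(\widehat a,\widehat b)\in\A\times\B$ computed from
the first subsample. One may therefore fit \eqref{e:cqiv} by the CQIV algorithm, project
the fit on $\A\times\B$, and evaluate the radii. Minimization is used only for part (b).
The constant $C_0$ given by the proof is very conservative.
\end{remark}

\section{A Least Favorable Design}\label{s:lower}

Let $Z$ be uniform on $[-1,1]$. Let $\zeta\in\mathbb R^4$ be independent of $Z$, with
density proportional to $(1-\|\zeta\|^2)_+^3$. For $\delta\in[0,1/4]$, define affine $H$ and
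$G$ by
\begin{equation}\label{e:design}
\begin{pmatrix}H(z)\\ G(H(z))\end{pmatrix}
=\begin{pmatrix}z\\ 3/4+z\end{pmatrix}+\frac14M(z)\zeta .
\end{equation}
The structures $\mathsf A_\delta$ and $\mathsf B_\delta$ take $M$ to be, respectively,
\[
M_{\mathsf A}(z)=\begin{pmatrix}1&0&\delta z&0\\ z&1&0&\delta z\end{pmatrix},\qquad
M_{\mathsf B}(z)=\begin{pmatrix}1&\delta z&0&0\\ (1-\delta)z&1&\sqrt{2\delta}\,z&0\end{pmatrix}.
\]
In both cases
\begin{equation}\label{e:sigma}
M(z)M(z)'=\Sigma_\delta(z):=\begin{pmatrix}1&z\\ z&1+z^2\end{pmatrix}+\delta^2z^2I .
\end{equation}
By spherical symmetry, the two structures produce the same observed law $P_\delta$.

At $\delta=0$ this is a conventional design. It has an additive first stage, selection on
gains, and censoring at low values of the instrument, and $P_0\in\M$. Moving to
$\mathsf B_\delta$ changes the data at order $\delta^2$, the average structural function
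at order $\delta$, and individual effects at order $\sqrt\delta$.

Let $\mathcal S$ be the set of structures with affine $G$ and $H$ that satisfy Assumption
\ref{a:model} and, at $d=0$, Assumption \ref{a:support}.

\begin{theorem}[Optimality]\label{t:lower}
There is $c>0$, depending only on $\alpha$, such that (a) and (b) hold for all $n\geq1$ and
$\epsilon\in[0,1]$.

(a) Suppose that an interval $I_n$ covers $\mu(0)$ with probability at least $1-\alpha$
under every structure in $\mathcal S$. Then some structure in $\mathcal S$ with
$\epsilon_2\leq\epsilon$ has $\E\,\mathrm{length}(I_n)\geq c(\epsilon+n^{-1/2})^{1/2}$.

(b) Suppose that an estimated function $\widetilde\beta$ and a radius $\widetilde r\geq0$
satisfy $\R_2(\widetilde\beta)\leq\widetilde r$ with probability at least $1-\alpha$ under
every structure in $\mathcal S$. Then some structure in $\mathcal S$ with
$\epsilon_2\leq\epsilon$ has $\E\widetilde r\geq c(\epsilon+n^{-1/2})^{1/4}$.

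(c) Let $\delta_n=n^{-1/3}$. The total variation distance between $P_{\delta_n}^n$ and
$P_0^n$ tends to zero. If the endpoints of an interval are $\mu(0)+O_P(n^{-1/2})$ under
$\mathsf B_0$, then its coverage under $\mathsf B_{\delta_n}$ tends to zero.
\end{theorem}

Part (c) does not contradict the $\sqrt n$ theory of CFK, which concerns the coefficients
of an exactly specified model. It shows that the causal reading of a $\sqrt n$ interval can
fail under departures that no specification test detects.

\section{Conclusion}\label{s:conc}

When responses to the instrument are concave, linear first stage quantiles establish that
the control variable is valid, and departures from linearity limit how wrong it can be.
Under convexity, a regular linear censored second stage reveals individual effects in the
same way. In the worst case over correctly specified models, accounting for the uncertainty
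in these deductions changes the rate $n^{-1/2}$ to $n^{-1/4}$ for average effects and to
$n^{-1/8}$ for individual effects. Our rates are for one continuous instrument and no
continuous covariates. Their extension to the other designs of Theorem \ref{t:rank}, and a
practical calibration of the constants, remain open.

\appendix

\section{Notation}

The letters $c$ and $C$ denote positive constants that depend at most on
$(K,\tau,\alpha)$ and may change between occurrences. Under Assumption \ref{a:model},
$|D|\leq2K$, $0\leq Y\leq3K^2$ and $|s_a(D,Z)|\leq3K$. For a fixed type and a fixed $a$, we
write
\[
s(z)=s_a(H(z),z),\qquad y(z)=\max\{G(H(z)),0\}.
\]
The symbol $\E_Z$ denotes expectation over the ordered triple $(Z_1,Z_2,Z_3)$ only.

Let $Jf=\sum_jw_jf(Z_j)$. Then $Jf=0$ for affine $f$. For convex $f$ with second derivative
measure $f''$,
\begin{equation}\label{e:peano}
Jf=\int k(x)f''(dx)\geq0,\qquad
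k(x)=\begin{cases}(Z_3-Z_2)(x-Z_1),&Z_1\leq x\leq Z_2,\\
(Z_2-Z_1)(Z_3-x),&Z_2\leq x\leq Z_3,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Indeed, on $[Z_1,Z_3]$ the function $f$ is affine plus $\int_{(Z_1,Z_3)}(\cdot-x)_+f''(dx)$,
and $J(\cdot-x)_+=k(x)$.

\section{Proof of Theorem \ref{t:rank}}

Step 1. We first treat Assumption \ref{a:design}(a). Let $\mathcal Z_0$ be a set of
probability one on which $H(z)$ has a continuous law with quantile function $r(z)'\pi$. If
$x'R=0$ a.s., then the design condition applied to $A=xx'$ gives $x=0$. So $\mathcal Z_0$
contains points $z_1,\dots,z_p$ at which the vectors $r(z_j)$ form a basis. Hence $\pi$ is a
linear function of $p$ square integrable quantile functions, and we may define
\[
A=\int_0^1\pi(v)\pi(v)'dv-\E\,\Pi\Pi' .
\]
For $z\in\mathcal Z_0$, equality of second moments gives $r(z)'Ar(z)=0$. For
$z,\tilde z\in\mathcal Z_0$, Hoeffding's covariance identity gives
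\[
r(z)'Ar(\tilde z)=\iint\Big[\min\{F_D(x\mid z),F_D(\tilde x\mid\tilde z)\}
-P\{H(z)\leq x,H(\tilde z)\leq\tilde x\}\Big]dx\,d\tilde x .
\]
The integrand is nonnegative and continuous. The design condition therefore gives $A=0$,
and then the integrand vanishes everywhere. So $(H(z),H(\tilde z))$ has the comonotone law,
and $F_D(H(z)\mid z)=F_D(H(\tilde z)\mid\tilde z)$ a.s.

Fix $\tilde z$ and call the right side $V_0$. By independence and Fubini's theorem, $V=V_0$
a.s. The equalities $r(z_j)'\Pi=r(z_j)'\pi(V_0)$ give $\Pi=\pi(V)$. Finally, $(G,V_0)$ is
independent of $Z$ and $D=R'\pi(V_0)$. Hence $G$ is independent of $(D,Z)$ given $V$.

Step 2. For the converse, let $V$ be a.s.\ equal to a function $V_0$ of $H$. For almost every
$z$ we have $r(z)'\Pi=Q_D(V_0\mid z)$ a.s. Choose $p$ such points at which the $r(z_j)$ form a
basis, and define $\pi$ by $r(z_j)'\pi(v)=Q_D(v\mid z_j)$. Then $\Pi=\pi(V_0)$. As $V_0$ is
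uniform, $Q_D(v\mid z)=r(z)'\pi(v)$ for almost every $v$. Left continuity extends this to
every $v$.

Step 3. Under Assumption \ref{a:design}(b), integrating \eqref{e:qr} over $v$ shows that the
concave function $\E H(z)$ agrees almost everywhere with an affine function. By continuity it
is affine. The variables $H((z+\tilde z)/2)-\{H(z)+H(\tilde z)\}/2$ are nonnegative and have
mean zero, so they vanish a.s. Using all rational pairs and continuity, $H$ is affine a.s. Its
coefficients are square integrable, being linear in finitely many values $H(z)$. A quadratic
polynomial that vanishes almost everywhere on an open set is zero, so Assumption
\ref{a:design}(a) holds and Step 1 applies. \qed

\section{Proof of Theorem \ref{t:bias}}

Write $f=f_D(d\mid z)=L_{dd}$ and $m_k=\E[\dot H(Z)^k\mid D=d,Z=z]$.

Step 1. We prove \eqref{e:var}. Let $\omega\geq0$ be continuous with compact support, and put
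$\phi(u)=\int(x-u)_+\omega(x)dx$. Then $\phi'\leq0$, $\phi''=\omega$, and
\[
\int\omega(x)L(x,z)dx=\E\phi(H(z)),\qquad \int\omega(x)L_d(x,z)dx=-\E\phi'(H(z)).
\]
For each type, $\phi'\circ H$ is Lipschitz with derivative $\omega(H)\dot H$. The second
derivative measure of $\phi\circ H$ is
\[
\omega(H)\dot H^2dz+\phi'(H)\,d\dot H .
\]
The last term is nonnegative by concavity, and it is zero if $H$ is affine. Integrate against a
smooth nonnegative function of $z$ with compact support, and take expectations. Since this
function and $\omega$ are arbitrary, we obtain
\[
L_{dz}=-fm_1,\qquad L_{zz}\geq fm_2\qquad\text{a.e.},
\]
with equality in the affine case. Hence $L_{dd}L_{zz}-L_{dz}^2\geq f^2(m_2-m_1^2)$.

Step 2. We prove \eqref{e:bias}. Let $\omega$ be supported in the interval of points that
satisfy Assumption \ref{a:support}. The substitution $x=H(z)$ gives
\[
\int\omega(x)\mu(x)dx=\int_{-1}^1\E[\omega(H(z))\,y(z)\dot H(z)]\,dz .
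\]
So $\mu(d)=\int\E[Y\dot H(Z)\mid D=d,Z=z]f\,dz$ for almost every such $d$. By Step 1,
$-\partial_zF_D=-L_{dz}=fm_1$. Therefore
\[
\mu(d)-\mu_{cv}(d)=\int_{-1}^1\mathrm{Cov}[Y,\dot H(Z)\mid D=d,Z=z]\,f\,dz .
\]
The Cauchy--Schwarz inequality and \eqref{e:var} give the claim.

Step 3. For equality, take $Z$ and $\zeta$ as in Section \ref{s:lower}, and set
\[
H(z)=z+\zeta_1/4+\zeta_2z/16,\qquad G(H(z))=1+\zeta_2/4-\zeta_1z/16 .
\]
Assumption \ref{a:model} holds, and Assumption \ref{a:support} holds near $d=0$. The law of
$H(z)$ is a smooth location-scale transform of the law of $\zeta_1$, which has a continuous
density, so $L$ is twice continuously differentiable. No outcome is censored. Given $(D,Z)$,
both $Y$ and $\dot H$ are strictly increasing affine functions of the nondegenerate variable
$\zeta_2$. Both inequalities used in Step 2 are thus equalities, and the covariance is
positive. \qed

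\section{Proof of Theorem \ref{t:stab} and Corollary \ref{c:ind}}

\subsection{Proof of Theorem \ref{t:stab}}

Step 1. We express the indexes as averages over types. Given $(Z_1,Z_2,Z_3)$, each of the three
types has the population law. Each summand in \eqref{e:kappa} involves only one of them. The
expectations are therefore unchanged if the three observations share a single type. Hence
$\kappa_1(a)=\E\gamma_1$ and $\kappa_2(a,b)=\E\gamma_2$, where
\[
\gamma_1=\E_Z\int_{-\infty}^{3K}J(p_s-H)_+\,ds,\qquad
\gamma_2=\E_Z\,\chi\sum_jw_j\Psi_2\big(s(Z_j),y(Z_j),Z_j\big).
\]

Step 2. We prove (a). Every function $(p_s-H)_+$ is convex, so the integrand in $\gamma_1$ is
nonnegative. Fix $|z_0|\leq1-\tau$, let $s_0=s(z_0)\leq3K$, and put $e_r=p_{s_0-r}-H$ for
$r\geq0$. These functions are convex, $e_0(z_0)=0$, and $e_0-2r\leq e_r\leq e_0$. The number
$a(s_0)-\dot H(z_0)$ is a subgradient of $e_0$ at $z_0$. Lemma \ref{l:cross} with $\rho=\tau$
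gives
\[
\gamma_1\geq c\{\dot H(z_0)-a(s_0)\}^2 .
\]
The left side does not depend on $z_0$, so $\gamma_1\geq cm_a^2$. Now take expectations.

Step 3. We bound the movement of the imputed control variable. The function $s(\cdot)$ is
Lipschitz, because
\[
|s(z)-s(z')|\leq K|p_{s(z)}(z)-p_{s(z')}(z)|\leq K\{|H(z)-H(z')|+K|z-z'|\}.
\]
Differentiating $H(z)=s(z)+a(s(z))z$ gives, for almost every $z$,
\[
\dot H(z)-a(s(z))=\dot s(z)+z\,\frac{d}{dz}a(s(z)).
\]
The last term is at most $(1-1/K)|\dot s(z)|$ in absolute value. Thus $|\dot s|\leq Km_a$ almost
everywhere on $|z|\leq1-\tau$. For $|z|,|z_0|\leq1-\tau$ it follows that
\begin{equation}\label{e:drift}
|s(z)-s(z_0)|\leq2Km_a,\qquad |H(z)-p_{s(z_0)}(z)|\leq4Km_a .
\end{equation}

Step 4. We prove (b). Fix a type with convex $G$ and a point $|z_0|\leq1-\tau$. Let $s_0=s(z_0)$
and
\[
\tilde y(z)=\max\{G(p_{s_0}(z)),0\}.
\]
This is the outcome that the unit would have if it stayed on its working line. It is convex in
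$z$ and lies in $[0,5K^2]$. Moreover $\tilde y(z_0)=y(z_0)$, and \eqref{e:drift} gives
$|\tilde y-y|\leq4K^2m_a$ on $|z|\leq1-\tau$. Replacing $(s(\cdot),y(\cdot))$ by
$(s_0,\tilde y(\cdot))$ in $\gamma_2$ yields
\[
\tilde\gamma_2(z_0)=\E_Z\,\chi\int_{t_*(s_0)}^\infty J(\tilde y-q_{s_0,t})_+\,dt .
\]
The integrand is nonnegative by convexity. By Lemma \ref{l:lip} and \eqref{e:drift},
\begin{equation}\label{e:freeze}
0\leq\tilde\gamma_2(z_0)\leq\gamma_2+Cm_a .
\end{equation}

Now suppose that $|z_0|\leq1-2\tau$ and $y(z_0)\geq\tau$. Let $t_0=t_b(s_0,y(z_0),z_0)$,
$\rho=\tau/K^2$ and $I=[z_0-\rho,z_0+\rho]$. The line $q_{s_0,t_0}$ is at least $\tau$ at $z_0$ and
has slope at most $K^2$ in absolute value, so it is nonnegative on $I$. For triples in $I$ we
therefore have $\chi=1$ and $t_*(s_0)\leq t_0$.

Apply Lemma \ref{l:cross} to $e_r=\tilde y-q_{s_0,t_0+r}$. Since $y(z_0)>0$, a subgradient of
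$e_0$ at $z_0$ is $a(s_0)\dot G(H(z_0))-b(s_0,t_0)$. As $a\geq1/K$, we get
\[
\big\{\dot G(H(z_0))-\beta_{a,b}(y(z_0),H(z_0),z_0)\big\}^2\leq C\tilde\gamma_2(z_0).
\]
The right side of \eqref{e:freeze} is nonnegative and does not depend on $z_0$. Integrating over
$z_0$ and over types gives
\[
\R_2(\beta_{a,b})^2\leq C\{\kappa_2(a,b)_++\E m_a\}.
\]
By part (a), $\E m_a\leq C\kappa_1(a)^{1/2}$.

Step 5. We prove (c). Step 1 also applies to the law \eqref{e:M}, with $(S,T)$ as the type.
Distinct lines $p_s$ do not cross on $[-1,1]$, so $(p_s-p_S)_+$ is affine and the first index is
zero. Next, $s_a(D^\circ,Z)=S$. For $t\geq t_*(S)$, the line $q_{S,t}$ is nonnegative on
$[Z_1,Z_3]$, so on that interval
\[
\big(\max\{q_{S,T},0\}-q_{S,t}\big)_+=(q_{S,T}-q_{S,t})_+ .
\]
This function is affine, and the second index is also zero. To finish, take three independent
copies of the coupling and apply Lemma \ref{l:lip} to each summand in \eqref{e:kappa}. \qed

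\subsection{Proof of Corollary \ref{c:ind}}

Part (c) with $(Y^\circ,D^\circ)=(Y,D)$ gives $\kappa_1(a)=\kappa_2(a,b)=0$ for every $\tau$. By
part (b), $\R_2(\beta_{a,b})=0$ for every $\tau$. Let $\tau\downarrow0$. \qed

\subsection{Lemma on Crossings}

\begin{lemma}\label{l:cross}
Suppose that Assumption \ref{a:model}(a) holds. Let $I=[z_0-\rho,z_0+\rho]\subseteq[-1,1]$. Let
$e_r$, $r\geq0$, be convex functions on $I$, continuous in $r$, with $e_0(z_0)=0$ and
$e_0-2r\leq e_r\leq e_0$. If $\Delta$ is a subgradient of $e_0$ at $z_0$, then
\[
\E_Z\Big[1(Z_1,Z_2,Z_3\in I)\int_0^\infty J(e_r)_+\,dr\Big]\geq\frac{3\rho^6}{1024K^3}\,\Delta^2 .
\]
\end{lemma}

\begin{proof}
By symmetry assume that $\Delta\geq0$. The function $f_r=(e_r)_+$ is convex and nonnegative, and
it vanishes at $z_0$. Its left derivative at $z_0$ is thus at most zero. Also
$f_r(z_0+\rho/2)\geq\Delta\rho/2-2r$, so its right derivative at $z_0+\rho/2$ is at least
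$\Delta-4r/\rho$. Consequently
\[
\int_0^\infty f_r''\big([z_0,z_0+\rho/2]\big)\,dr\geq\int_0^\infty(\Delta-4r/\rho)_+\,dr
=\rho\Delta^2/8 .
\]
Consider the event that $Z_1-z_0\in(-\rho,-3\rho/4)$, $|Z_2-z_0|<\rho/2$ and
$Z_3-z_0\in(3\rho/4,\rho)$. It has probability at least $3\rho^3/(8K^3)$. On it, the kernel in
\eqref{e:peano} satisfies $k(x)\geq\rho^2/16$ for $|x-z_0|\leq\rho/2$. Multiplying the three
bounds gives the claim.
\end{proof}

\subsection{Lemma on Lipschitz Dependence}

Let $\|a\|$ be the supremum norm on $[-3K,3K]$, and let $\|b\|$ be the supremum norm on
$[-3K,3K]\times[-6K^2,6K^2]$.

\begin{lemma}\label{l:lip}
Let $|d|\leq2K$, $|s|\leq3K$ and $0\leq y\leq5K^2$. Uniformly in $z,Z_1,Z_3\in[-1,1]$, the
functions $s_a(d,z)$, $\Psi_1(d,z)$ and $\Psi_2(s,y,z)$ are bounded by $C$ and are $C$-Lipschitz in
$(d,s,y,a,b)$.
\end{lemma}

\begin{proof}
We have $|s_a|\leq3K$ and $|t_b|\leq6K^2$. The maps that they invert have chord slopes of at least
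$1/K$, so
\begin{align*}
|s_a(d,z)-s_{a'}(d',z)|&\leq K\{|d-d'|+\|a-a'\|\},\\
|t_b(s,y,z)-t_{b'}(s',y',z)|&\leq K\{|y-y'|+K|s-s'|+\|b-b'\|\}.
\end{align*}
Hence $t_*(s)=\max\{t_b(s,0,Z_1),t_b(s,0,Z_3)\}$ is Lipschitz in $(s,b)$, and it lies in
$[-K^2,K^2]$. The integrand of $\Psi_1$ vanishes below $-3K$, and that of $\Psi_2$ vanishes above
$6K^2$. Both functions are therefore integrals of bounded Lipschitz functions over bounded
intervals with Lipschitz endpoints.
\end{proof}

\section{Proof of Theorem \ref{t:inf}}

Step 1. We bound the sampling error of the indexes. By Theorem 2.7.1 of van der Vaart and Wellner
(1996), a bounded class of uniformly Lipschitz functions on a box in $\mathbb R^k$ has log covering
number $O(\eta^{-k})$ at radius $\eta$ in the supremum norm. By Lemma \ref{l:lip}, the two classes
of variables in \eqref{e:kappa} are uniformly bounded and have log covering numbers at most
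$C/\eta$ and $C/\eta^2$ in that norm, for $\eta\leq1$.

The first class has a finite bracketing integral, so the maximal inequality in Corollary 19.35 of
van der Vaart (1998) applies. For the second, Hoeffding's maximal inequality on an $\eta$-net
bounds the expected uniform error by $C\eta+C(n\eta^2)^{-1/2}$, and we take $\eta=n^{-1/4}$. Thus
\begin{equation}\label{e:unif}
\E\sup_{\A}|\widehat\kappa_1-\kappa_1|\leq Cn^{-1/2},\qquad
\E\sup_{\A\times\B}|\widehat\kappa_2-\kappa_2|\leq Cn^{-1/4}.
\end{equation}

Step 2. We bound the bias of $\widehat\mu(d)$ under Assumption \ref{a:support}. Condition on the
first subsample and write $a=\widehat a$. For a fixed type, let
\[
g(z)=(2h)^{-1}y(z)\,a(s(z))\,1(|H(z)-d|\leq h).
\]
The set $\{z:|H(z)-d|\leq h\}$ is an interval of length at most $2Kh$. Because $h\leq1/(2K)$, the
function $H$ maps it onto $[d-h,d+h]$, and its points satisfy $|z|\leq1-1/(2K^2)\leq1-\tau$.
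Replacing $a(s(z))$ by $\dot H(z)$ therefore changes $\int g$ by at most $Cm_a$. After this
replacement the integral equals $(2h)^{-1}\int_{d-h}^{d+h}\max\{G(x),0\}dx$. Hence
\begin{equation}\label{e:asfbias}
\Big|\E\int_{-1}^1g-\mu(d)\Big|\leq C\R_1(\widehat a)+Kh .
\end{equation}

Step 3. We bound the sampling error of $\widehat\mu(d)$. The function $2hg$ is a bounded Lipschitz
function times the indicator of an interval. So the supremum and the total variation of $g$ are at
most $C/h$. It follows that, for every type,
\[
\Big|\sum_i\ell_ig(Z_i)-\int_{-1}^1g\Big|\leq\frac Ch\max_i\ell_i .
\]
Given the instruments, the summands of $\widehat\mu(d)$ are independent, and their variances add up
to at most $Ch^{-2}\sum_i\ell_i^2$. Hence
$\E\{\widehat\mu(d)-\E\int g\}^2\leq Ch^{-2}\,\E\sum_i\ell_i^2$.

The sum $\sum_i\ell_i^2$ is the area of the set of pairs $(z,z')$ with the same nearest instrument
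value. At most one instrument value lies strictly between such a pair, so one of the two open halves
of the interval between them is empty. The second subsample has at least $n/2$ observations, so this
event has probability at most $2\exp\{-n|z-z'|/(4K)\}$. Integration gives
$\E\sum_i\ell_i^2\leq C/n$. By Chebyshev's inequality and \eqref{e:asfbias}, with probability at
least $1-\alpha/2$,
\begin{equation}\label{e:asf}
|\widehat\mu(d)-\mu(d)|\leq C\{\R_1(\widehat a)+n^{-1/4}\}.
\end{equation}

Step 4. We prove (a). Note that $\widehat\rho\geq n^{-1/4}$. By \eqref{e:unif} and Markov's
inequality, with probability at least $1-\alpha/2$,
\[
\kappa_1(\widehat a)\leq C\widehat\rho^{\,2},\qquad
\kappa_2(\widehat a,\widehat b)_+\leq\widehat\kappa_2(\widehat a,\widehat b)_++C\widehat\rho .
\]
Parts (a) and (b) of Theorem \ref{t:stab}, together with \eqref{e:asf}, now give the three
statements if $C_0$ is large enough.

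Step 5. We prove (b). Theorem \ref{t:stab}(c) gives $\inf_\A\kappa_1\leq C\epsilon_1$. By
\eqref{e:unif} and the choice of $\widehat a$,
\begin{equation}\label{e:first}
\E\widehat\kappa_1(\widehat a)_++\E\kappa_1(\widehat a)\leq C(\epsilon_1+n^{-1/2}).
\end{equation}
Jensen's inequality gives the bound on $\E\widehat r_1$.

Let $\epsilon>\epsilon_2$. By Theorem \ref{t:stab}(c) there is a pair $(a^\circ,b^\circ)$ with
$\kappa_1(a^\circ)+|\kappa_2(a^\circ,b^\circ)|\leq C\epsilon$. For every $a\in\A$ we have
$s_a(H(z),z)=H(z)-a(s_a(H(z),z))z$. Comparing both imputed slopes with $\dot H(z)$ gives
\[
|s_{\widehat a}(H(z),z)-s_{a^\circ}(H(z),z)|\leq m_{\widehat a}+m_{a^\circ}
\qquad\text{for }|z|\leq1-\tau .
\]
Insert this in the representation $\kappa_2=\E\gamma_2$. Lemma \ref{l:lip} and Theorem
\ref{t:stab}(a) yield
\[
\kappa_2(\widehat a,b^\circ)\leq C\{\epsilon+\epsilon^{1/2}+\kappa_1(\widehat a)^{1/2}\}.
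\]
Also $\widehat\kappa_2(\widehat a,\widehat b)\leq\widehat\kappa_2(\widehat a,b^\circ)+n^{-1/2}$. Use
\eqref{e:unif} and \eqref{e:first}, let $\epsilon\downarrow\epsilon_2$, and note that
$\epsilon_1\leq\epsilon_2\leq C$. This gives
\[
\E\{\widehat\kappa_2(\widehat a,\widehat b)_++\widehat\rho\}\leq C(\epsilon_2+n^{-1/2})^{1/2}.
\]
A second use of Jensen's inequality completes the proof. \qed

\section{Proof of Theorem \ref{t:lower}}

The constants in Steps 1--4 are absolute.

Step 1. We check the assumptions. In both structures $\|\zeta\|\leq1$, $H(0)=\zeta_1/4$ and
$G(0)=3/4+\zeta_2/4-\dot G\zeta_1/4$. The slopes are
\begin{align*}
\mathsf A_\delta:&\quad\dot H=1+\delta\zeta_3/4,&
\dot G&=\{1+(\zeta_1+\delta\zeta_4)/4\}/\dot H,\\
\mathsf B_\delta:&\quad\dot H=1+\delta\zeta_2/4,&
\dot G&=\{1+((1-\delta)\zeta_1+\sqrt{2\delta}\,\zeta_3)/4\}/\dot H .
\end{align*}
Thus $|\dot H-1|\leq1/16$, $0<\dot G<3/2$, $0<G(0)<2$, $H(-1)<-1/2$ and $H(1)>1/2$. Both structures
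belong to $\mathcal S$ for every $K\geq2$. The law $P_0$ has the form \eqref{e:M} with $S=\zeta_1/4$,
$T=3/4+\zeta_2/4$, $a\equiv1$, and $b(s,t)$ equal to $1+s$ truncated to $[-K^2,K^2]$.

Step 2. We compare the observed laws. By spherical symmetry and \eqref{e:sigma}, $M(z)\zeta$ has the
law of $\Sigma_\delta(z)^{1/2}(\zeta_1,\zeta_2)'$. These matrices lie in a compact convex set of
positive definite matrices, on which the square root is Lipschitz. Coupling through
$(\zeta_1,\zeta_2)$ shows that $\epsilon_2\leq C\delta^2$ under $P_\delta$.

The density of $(\zeta_1,\zeta_2)$ is proportional to $(1-\|x\|^2)_+^4$. The square root of the density
of $\Sigma^{1/2}(\zeta_1,\zeta_2)'$ is therefore a constant multiple of
\[
(\det\Sigma)^{-1/4}(1-x'\Sigma^{-1}x)_+^2 .
\]
On the same set of matrices, this function has uniformly bounded support and is Lipschitz in
$\Sigma$, uniformly in $x$. Censoring cannot increase Hellinger distance. So the squared Hellinger
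distance between $P_\delta$ and $P_0$ is at most $C\delta^4$, and
\begin{equation}\label{e:tv}
\mathrm{TV}(P_\delta^n,P_0^n)\leq C\sqrt n\,\delta^2 .
\end{equation}

Step 3. We separate the average structural functions. Since $G(0)>0$, we have
$\mu(0)=3/4-\E[\zeta_1\dot G]/4$. Let $\theta_\delta=\E[\zeta_1^2/(1+\delta\zeta_2/4)]$. By symmetry in
$\zeta_2$,
\[
\theta_\delta=\E[\zeta_1^2/(1-\delta^2\zeta_2^2/16)]=\theta_0+O(\delta^2),\qquad
\theta_\delta\geq\theta_0>0 .
\]
By symmetry in $\zeta_1$ and exchangeability of $\zeta_2$ and $\zeta_3$,
\begin{equation}\label{e:mu}
\mu(0)=\frac34-\frac{\theta_\delta}{16}\ \text{ under }\mathsf A_\delta,\qquad
\mu(0)=\frac34-\frac{(1-\delta)\theta_\delta}{16}\ \text{ under }\mathsf B_\delta .
\end{equation}
These values differ by at least $c\delta$.

Step 4. We show that no function of the data recovers individual effects under $\mathsf B_\delta$. Let
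$\nu(z)$ be the unit vector in the direction of
\[
(-\delta z\lambda,\ \lambda,\ 1,\ 0)',\qquad
\lambda=-\frac{\sqrt{2\delta}\,z}{1-\delta(1-\delta)z^2}.
\]
Then $M_{\mathsf B}(z)\nu(z)=0$. Given $Z=z$, the reflection $\bar\zeta=\zeta-2(\nu'\zeta)\nu$ has the
same law as $\zeta$ and produces the same observation.

View $\dot G$ as a function of $\zeta$ on the unit ball. Its gradient is
$(O(1),\,O(\delta),\,\sqrt{2\delta}/(4\dot H),\,0)$. Its derivative along $\nu(z)$ is therefore
$\sqrt{2\delta}/4+O(\delta^{3/2})$, which is at least $\sqrt\delta/4$ when $\delta$ is below an absolute
constant $\delta_0\in(0,1/4]$. Hence
$|\dot G(\zeta)-\dot G(\bar\zeta)|\geq\sqrt\delta\,|\nu'\zeta|/2$.

If $0\leq Z\leq1/2$, then $Y\geq1/4$, and the observation is untrimmed because $\tau\leq1/8$. Averaging
the squared error over $\zeta$ and $\bar\zeta$ gives, for every function $\beta$ and every
$\delta\leq\delta_0$,
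\begin{equation}\label{e:floor}
\R_2(\beta)^2\geq\frac14\,\E\big[\{\dot G(\zeta)-\dot G(\bar\zeta)\}^2\,1(0\leq Z\leq1/2)\big]
\geq\frac{\theta_0\delta}{64}.
\end{equation}

Step 5. We prove (a) and (b). Let $\delta\leq\delta_0$. Under $P_\delta^n$, the interval $I_n$ contains
both values in \eqref{e:mu} with probability at least $1-2\alpha$. By this fact and \eqref{e:floor}, each
of the events
\[
\{\mathrm{length}(I_n)\geq c\delta\},\qquad\{\widetilde r\geq c\sqrt\delta\}
\]
has probability at least $1-2\alpha$ under $P_\delta^n$.

Take a small constant $c_1>0$ that depends only on $\alpha$. For $\delta=c_1\sqrt\epsilon$, Step 2 shows
that $\mathsf B_\delta$ has $\epsilon_2\leq\epsilon$. This gives the lower bounds $c\epsilon^{1/2}$ and
$c\epsilon^{1/4}$. For $\delta=c_1n^{-1/4}$, inequality \eqref{e:tv} shows that each event has probability
at least $(1-2\alpha)/2$ under $P_0^n$, where $\epsilon_2=0$. This gives the lower bounds $cn^{-1/4}$ and
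$cn^{-1/8}$. Taking the larger bound in each case proves (a) and (b).

Step 6. We prove (c). For $\delta_n=n^{-1/3}$, the right side of \eqref{e:tv} tends to zero. Under
$\mathsf B_{\delta_n}$ the endpoints of the interval are thus still $3/4-\theta_0/16+O_P(n^{-1/2})$. By
\eqref{e:mu}, the true value is $3/4-\theta_0/16+\theta_0\delta_n/16+O(\delta_n^2)$. It lies outside the
interval with probability tending to one. \qed

\end{document}
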